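\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Variance Reduction in Cocoercive Games\\ with Same-Sample Extragradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider games whose operator is a $\mu$-strongly monotone average of $n$ components, each $L$-Lipschitz and $\ell$-cocoercive. The best known variance reduced methods need $n+\ell/\mu$ or $n+\sqrt n L/\mu$ component evaluations per constant-factor decrease of the error. We show that two small changes to the stochastic variance reduced extragradient method (SVRE) bring this down to $n+\sqrt{n\ell/\mu}+L/\mu$, which improves on the better of the two known rates by a factor of up to $\sqrt n$. For $\ell/\mu\ge n$ we prove a matching lower bound for all randomized algorithms. With restarts, an error bound can replace strong monotonicity, and its constant need not be known.
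\end{abstract}

\section{Introduction}

Adversarial training on a dataset leads to a game in which each player's cost is an average of $n$ terms. Sampling one term per iteration is cheap, but the sampling noise can make the extragradient method \citep{korpelevich} diverge. \citet{svre} exhibited this failure and proposed SVRE, which runs extragradient on variance reduced estimates. Their main theorem gives the complexity $(n+\ell/\mu)\ln(1/\epsilon)$ when the components are $\ell$-cocoercive and their average is $\mu$-strongly monotone.

A second line of work uses only the Lipschitz constant $L$ and obtains $(n+\sqrt nL/\mu)\ln(1/\epsilon)$ \citep{pb,carmon,am}. Neither rate dominates the other, because $\ell$ ranges from $L$, for convex minimization, to about $L^2/\mu$, for regularized bilinear games. To our knowledge, the smaller of the two is still the best rate available for this class; see for instance the comparison in \citet[Table~1]{sgda}.

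In this paper we show that both rates are suboptimal between these two ends, and we determine the optimal one. Our contributions are the following.
(i)~We modify SVRE so that the extrapolation and the update use the same sample and the update uses half the step-size (Alg.~\ref{alg}). The resulting method, SSVRE, converges linearly with step-sizes up to order $1/L$, where the theorem for SVRE allows order $1/\ell$ (Thm.~\ref{thm:main}).
(ii)~We deduce the rate $n+\sqrt{n\ell/\mu}+L/\mu$, with non-uniform sampling when the components have different constants (Cor.~\ref{cor:main} and Table~\ref{tab}).
(iii)~We show that restarts replace $\mu$ by an error bound constant $\gamma\ge\mu$, and that neither constant has to be known (\S\ref{sec:restart}).
(iv)~We prove that no randomized algorithm has a better rate, even on quadratic zero-sum games (Thm.~\ref{thm:lower}).

\begin{table}[t]
\centering
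\begin{tabular}{lll}
\toprule
Method & Rate & On the game of \S\ref{sec:example}\\
\midrule
SVRE \citep{svre} & $n+\ell/\mu$ & $n^2$\\
L-SVRGDA \citep{sgda} & $n+\ell/\mu$ & $n^2$\\
\citet{am} & $n+\sqrt nL/\mu$ & $n^2$\\
\textbf{SSVRE} (Cor.~\ref{cor:main}) & $n+\sqrt{n\ell/\mu}+L/\mu$ & $n^{3/2}$\\
\midrule
Lower bound for $\ell\ge n\mu$ (Thm.~\ref{thm:lower}) & $n+\sqrt{n\ell/\mu}+L/\mu$ & \\
\bottomrule
\end{tabular}
\caption{Component evaluations per constant-factor decrease of the error, up to universal constants. The components are $L$-Lipschitz and $\ell$-cocoercive, their average is $\mu$-strongly monotone, and $L\le\ell\le L^2/\mu$.}
\label{tab}
\end{table}

\begin{algorithm}[t]
\caption{Pseudocode for same-sample SVRE (SSVRE).}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\omega_0$, step-size $\eta$, sampling probabilities $\pi_j>0$. Write $V_j:=F_j/(n\pi_j)$.
\STATE \textbf{Initialize:} $\alpha_j=V_j(\omega_0)$ for all $j$. Throughout, $\bar\alpha:=\sum_j\pi_j\alpha_j$.
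\FOR{$t=0,1,2,\dots$}
\STATE \textbf{Sample} one index $i\sim\pi$.
\STATE \textbf{Extrapolation:} $\tilde\omega_t=\omega_t-\eta\,\big(V_i(\omega_t)-\alpha_i+\bar\alpha\big)$
\STATE \textbf{Update:} $\omega_{t+1}=\omega_t-\frac\eta2\big(V_i(\tilde\omega_t)-\alpha_i+\bar\alpha\big)$
\STATE \textbf{Memory}, \emph{snapshot version}: with probability $1/n$, set $\alpha_j=V_j(\omega_t)$ for all $j$.\\
\textbf{Memory}, \emph{table version}: set $\alpha_i=V_i(\omega_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Finite-Sum Games and Sampling Noise}

\subsection{Operator formulation}

Two players control $\theta$ and $\varphi$ and minimize the costs $\frac1n\sum_i\LL^1_i$ and $\frac1n\sum_i\LL^2_i$, without constraints. With $\omega:=(\theta,\varphi)\in\R^d$, define
\[
F_i(\omega):=\big(\nabla_\theta\LL_i^1(\omega),\nabla_\varphi\LL_i^2(\omega)\big),\qquad F:=\frac1n\sum_{i=1}^nF_i,\qquad \Omega^*:=\{\omega:F(\omega)=0\}.
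\]
The game is zero-sum if $\LL^1_i=-\LL_i^2=:\LL_i$. When each cost is convex in its player's variable, $\Omega^*$ is the set of Nash equilibria. We measure complexity by the number of evaluations $(i,\omega)\mapsto F_i(\omega)$. Our upper bounds do not use the two-player structure of the $F_i$.

\subsection{Independent samples limit the step-size}
\label{sec:noise}

A planar example explains the change of sampling. Let half of the components be $\frac\delta2\theta^2+b\theta\varphi-\frac\delta2\varphi^2$, with $\delta>0$, and let the other half have $-b$ in place of $b$. If we identify $\omega$ with $\theta+\mathrm i\varphi$, then $F_i$ is multiplication by $\lambda_i=\delta\mp\mathrm ib$. Its Lipschitz constant is $L=|\lambda_i|$ and its cocoercivity constant is $\ell=L^2/\delta$. Give the method the ideal control variates $F_i(\omega^*)=0$, and let $\eta\le1/(5L)$. An extragradient step with independent samples $i,j$ multiplies $\E\|\omega\|^2$ by
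\[
\E|1-\eta\lambda_j(1-\eta\lambda_i)|^2=1-2\eta\delta(1-\eta\delta)+\eta^2L^2(1-2\eta\delta+\eta^2L^2)\ge1+\eta\delta\big(\tfrac{\eta\ell}2-2\big).
\]
This exceeds one as soon as $\eta>4/\ell$. With $j=i$ and a halved update, the factor is
\[
\big|1-\tfrac\eta2\lambda_i(1-\eta\lambda_i)\big|^2=1-\eta\delta(1-2\eta\delta)-\eta^2L^2\big(1-\tfrac14|1-\eta\lambda_i|^2\big)<1 .
\]
We show next that this stability persists for nonlinear operators and for control variates computed at past iterates.

\section{Larger Steps with Same-Sample Variance Reduced Extragradient}

\subsection{Variance reduced estimates}

Let $V_i:=F_i/(n\pi_i)$, so that $F=\sum_i\pi_iV_i$. For any stored vectors $\alpha_1,\dots,\alpha_n$ and for $i\sim\pi$, the vector $V_i(\omega)-\alpha_i+\bar\alpha$ is an unbiased estimate of $F(\omega)$. Like \citet{svre}, we follow \citet{hofmann} and describe the memory through the probability $p_j$ that $\alpha_j$ is refreshed in one iteration. We write $p_{\min}:=\min_jp_j$.

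The \emph{snapshot} version has $p_j=1/n$, as in SVRE, and derives from SVRG \citep{svrg}. It only stores the last snapshot $\omega^S$ and $\bar\alpha=F(\omega^S)$, and it uses four evaluations per iteration on average. The \emph{table} version has $p_j=\pi_j$, as in SAGA \citep{saga}. It stores $n$ vectors and uses two evaluations per iteration. In both versions the weights $\pi_i/(np_i)$ sum to one.

\subsection{SSVRE: convergence rate}
\label{sec:main}

\begin{definition}
An operator $A$ is \emph{$\mu$-strongly monotone}, respectively \emph{$\ell$-cocoercive}, if for all $\omega,\omega'$,
\[
\ip{A(\omega)-A(\omega')}{\omega-\omega'}\ \ge\ \mu\|\omega-\omega'\|^2,\qquad\text{respectively}\qquad\ge\ \tfrac1\ell\|A(\omega)-A(\omega')\|^2 .
\]
It is \emph{monotone} if the first inequality holds with $\mu=0$.
\end{definition}

\begin{assumption}\label{as:svre}
Each $F_i$ is $\ell_i$-cocoercive and $L_i$-Lipschitz with $0<L_i\le\ell_i$, and $F$ is $\mu$-strongly monotone with $\mu>0$.
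\end{assumption}

Cocoercivity implies Lipschitz continuity with $L_i=\ell_i$, so this is the setting of \citet{svre}.\footnote{Their statement carries one set of constants per player. We use one per component, as in their Table~1 and in the cocoercivity inequality of their proof. Separate step-sizes for the players amount to rescaling $\theta$ and $\varphi$, and our results then apply whenever the rescaled game meets our assumptions.} We write
\[
\bar L:=\frac1n\sum_iL_i,\qquad\bar\ell:=\frac1n\sum_i\ell_i,\qquad\hat\ell:=\Big(\frac1n\sum_i\sqrt{\ell_i}\Big)^2\le\bar\ell .
\]
Our proofs need less. Cocoercivity is only used on average and relative to solutions, and the solution need not be unique.

\begin{assumption}\label{as:weak}
The set $\Omega^*$ is nonempty, and there are $L,\ell,\gamma>0$ and $\mu\in[0,\gamma]$ such that:
\begin{enumerate}
\item[(a)] each $V_i$ is monotone and $L$-Lipschitz;
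\item[(b)] $\sum_i\frac{\pi_i}{np_i}\|V_i(\omega)-V_i(\omega^*)\|^2\le\ell\,\ip{F(\omega)}{\omega-\omega^*}$ for all $\omega$ and all $\omega^*\in\Omega^*$;
\item[(c)] $\ip{F(\omega)}{\omega-\omega^*}\ge\mu\|\omega-\omega^*\|^2$ and $\|F(\omega)\|\ge\gamma\|\omega-\omega^*\|$ for all $\omega$, where $\omega^*$ is the projection of $\omega$ on $\Omega^*$.
\end{enumerate}
\end{assumption}

The projection exists because the zero set of a continuous monotone operator is closed and convex. For uniform sampling, (b) is the averaged star-cocoercivity of \citet{sgda}. If $\mu>0$, then (a) and (c) imply (b) with the constant $L^2/\mu$, so $\ell$ can always be replaced by $\min\{\ell,L^2/\mu\}$.

\begin{proposition}\label{prop:sampling}
Assumption~\ref{as:svre} implies Assumption~\ref{as:weak} with $\gamma=\mu$ and the following constants:
\begin{align*}
\text{snapshot:}\quad&n\pi_i=\tfrac12\big(L_i/\bar L+\ell_i/\bar\ell\big),&&L=2\bar L,\quad\ell=2\bar\ell,\quad1/p_{\min}=n;\\
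\text{table:}\quad&n\pi_i=\tfrac13\big(1+L_i/\bar L+(\ell_i/\hat\ell)^{1/2}\big),&&L=3\bar L,\quad\ell=9\hat\ell,\quad1/p_{\min}\le3n.
\end{align*}
\end{proposition}
\begin{proof}
In both cases $L_i/(n\pi_i)\le L$, which gives (a). Also $\ell_i/(n^2\pi_ip_i)\le\ell$, so the $i$-th term in (b) is at most $\frac\ell n\ip{F_i(\omega)-F_i(\omega^*)}{\omega-\omega^*}$. Strong monotonicity and the Cauchy--Schwarz inequality give (c).
\end{proof}

By (b), each $V_i$ takes a single value $V_i^*$ on $\Omega^*$. We measure progress by
\begin{equation}\label{eq:Phi}
\Phi:=\dist(\omega,\Omega^*)^2+\eta^2\sum_{i=1}^n\frac{\pi_i}{2p_i}\|\alpha_i-V_i^*\|^2 ,
\end{equation}
and we call the second term the \emph{memory term}. With the initialization of Alg.~\ref{alg},
\begin{equation}\label{eq:init}
\Phi_0\le(1+n\eta^2L^2/2)\dist(\omega_0,\Omega^*)^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:weak}, for any step-size $0<\eta\le1/(5L)$ and any initial memory, both versions of SSVRE satisfy
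\[
\E[\dist(\omega_t,\Omega^*)^2]\le\E[\Phi_t]\le\Big(1-\frac1{20K}\Big)^t\Phi_0,\qquad K:=\frac1{\eta\mu+\eta^2\gamma^2}+n\eta\ell+\frac1{p_{\min}} .
\]
\end{theorem}

\emph{Proof sketch.} The full proof is in \S\ref{app:main}. An identity shows that $\Phi$ decreases in expectation for every $\eta\le1/(5L)$, using only (a). The decrease involves each $V_i$ at its own extrapolated point, whereas (b) and (c) require one point common to all components. Lemma~\ref{lem:mid} transfers the decrease to the midpoint of $\omega_t$ and its projection, where (b) and (c) show that it is at least $\Phi_t/(20K)$.

\medskip
Cocoercivity thus no longer restricts the step-size. It only enters through the term $n\eta\ell$, which can be balanced against $1/(\eta\mu)$. For $\nu>0$ let
\begin{equation}\label{eq:tune}
\eta(\nu):=\min\Big\{\frac1{5L},\frac1{\sqrt{n\ell\nu}}\Big\},\qquad
\KK(\nu):=\frac1{p_{\min}}+2\sqrt{\frac{n\ell}\nu}+\frac{5L}\nu\ \ge\ \frac1{\eta(\nu)\nu}+n\eta(\nu)\ell+\frac1{p_{\min}} .
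\end{equation}

\begin{corollary}\label{cor:main}
Under Assumption~\ref{as:svre}, let $0<\epsilon\le\frac12$ and
\[
\mathcal C:=n+\sqrt{\frac{n\min\{\hat\ell,\bar L^2/\mu\}}\mu}+\frac{\bar L}\mu .
\]
Use the sampling and constants of Proposition~\ref{prop:sampling}, with $\ell$ replaced by $\min\{\ell,L^2/\mu\}$, and the step-size $\eta(\mu)$. The table version reaches $\E\|\omega_t-\omega^*\|^2\le\epsilon\|\omega_0-\omega^*\|^2$ within $O(\mathcal C\ln(n/\epsilon))$ evaluations. With the warm-up of \S\ref{app:cor}, $O(n\ln^2n+\mathcal C\ln(1/\epsilon))$ evaluations suffice. The same bounds, with $\bar\ell$ in place of $\hat\ell$, hold for the expected cost of the snapshot version.
\end{corollary}

\paragraph{Comparison with SVRE.}
Theorem~2 of \citet{svre} requires $\eta\le1/(40\bar\ell)$ and gives the contraction factor $1-\min\{\frac{\eta\mu}4+\frac{11}{25}\eta^2\bar\gamma^2,\frac2{5n}\}$. Its proof contracts a potential that has a memory term like ours. Here $\bar\gamma^2=\frac{\bar\ell}n\sum_i\gamma_i^2/\ell_i$, where the $\gamma_i$ satisfy $\|F_i(\omega)-F_i(\omega')\|\ge\gamma_i\|\omega-\omega'\|$. These inequalities and cocoercivity make $F$ strongly monotone with constant $\bar\gamma^2/\bar\ell$. Hence, for the best valid $\mu$, that theorem gives a rate of order $n+\bar\ell/\mu$.

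Theorem~\ref{thm:main} recovers this rate, with the same memory and without knowledge of $\mu$, by taking $\eta=1/(10\bar\ell)$ in the snapshot version. The tuned rate satisfies
\[
\mathcal C\le2\min\{n+\bar\ell/\mu,\ n+\sqrt n\bar L/\mu\},
\]
and \S\ref{sec:example} shows that it can be smaller than this minimum by a factor of order $\sqrt n$. When $L^2\ge n\ell\mu$, the tuned step-size is $1/(5L)$, which involves neither $\ell$ nor $\mu$, and the rate is $O(n+L/\mu)$.

\subsection{Restarts and unknown constants}
\label{sec:restart}

The error bound constant $\gamma$ can be much larger than $\mu$, and it can be positive when $\mu=0$. It enters Theorem~\ref{thm:main} through $\eta^2\gamma^2$. Restarting from the averaged iterate improves this to $\eta\gamma$. Such restarts were proposed for SVRE, without analysis, by \citet{svre}.

A \emph{cycle of length $T$} runs $T$ iterations of SSVRE from a given point and memory. It returns the point $\frac1T\sum_{t<T}\omega_t$ and the memory held at the start of an iteration drawn uniformly and independently from $\{0,\dots,T-1\}$.

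\begin{theorem}\label{thm:restart}
Under Assumption~\ref{as:weak} and for $0<\eta\le1/(5L)$, the potential $\Phi_{\rm out}$ of the output of a cycle satisfies
\[
\E[\Phi_{\rm out}]\le\min\Big\{1,\frac{150K'}T\Big\}\,\Phi_0,\qquad K':=\frac1{\eta\gamma}+n\eta\ell+\frac1{p_{\min}} .
\]
In particular, with $\eta=\eta(\gamma)$, each cycle of length $\lceil300\KK(\gamma)\rceil$ at least halves $\E[\Phi]$.
\end{theorem}

A doubling search removes the need to know $\gamma$ or $\mu$. For $j=1,2,\dots$, let $K_j:=2^j/p_{\min}$ and let $\nu_j$ solve $\KK(\nu_j)=K_j$. Trial $j$ starts afresh from $\omega_0$ and runs $\lceil\log_2(K_j^3/\epsilon)\rceil$ cycles of length $\lceil300K_j\rceil$ with step-size $\eta(\nu_j)$. The search stops at the first trial whose output satisfies $\|F(\omega)\|^2\le\epsilon\|F(\omega_0)\|^2$.

\begin{corollary}\label{cor:free}
Under Assumption~\ref{as:weak} and for $0<\epsilon\le\frac12$, this search stops after an expected number of $O\big(\KK(\gamma)\ln(\KK(\gamma)/\epsilon)\big)$ evaluations.
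\end{corollary}

Theorem~\ref{thm:restart} is proved in \S\ref{app:restart}, and both corollaries in \S\ref{app:cor}.

\subsection{Motivating example}
\label{sec:example}

Intermediate values of $\ell$ arise when a bilinear game is stabilized by a gradient penalty, as in consensus optimization \citep{mescheder}. For $\|C_i\|\le1$ and $0<\mu\le\delta\le1$, let
\[
\LL_i(\theta,\varphi)=\theta^\top C_i\varphi+\tfrac\delta2\big(\|C_i^\top\theta\|^2-\|C_i\varphi\|^2\big)+\tfrac\mu2\big(\|\theta\|^2-\|\varphi\|^2\big)+\text{linear terms}.
\]
The Jacobian of $F_i$ is $\mu I+A_i+\delta A_i^\top A_i$, where $A_i$ is skew-symmetric and $\|A_i\|\le1$. This matrix is normal, with eigenvalues $\lambda=\mu+\delta s^2+\mathrm is$ for $|s|\le1$. We have $|\lambda|\le3$ and $|\lambda|^2/\operatorname{Re}\lambda\le\mu+\delta+1/\delta$, so Assumption~\ref{as:svre} holds with $L_i=3$ and $\ell_i=3/\delta$. Both constants are sharp up to a universal factor if $\|C_i\|=1$. For $\delta=n^{-1/2}$ and $\mu=n^{-3/2}$, the earlier rates in Table~\ref{tab} are of order $n^2$, while $\mathcal C=O(n^{3/2})$.

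\section{A Matching Lower Bound}

An \emph{algorithm with $T$ evaluations} chooses each query $(i,\omega)$, and its output $\hat\omega$, as a measurable function of a random seed and of the previous answers. We make no linear span assumption. The starting point is $\omega_0=0$.

\begin{theorem}\label{thm:lower}
Let $0<2\mu\le L\le\ell\le L^2/\mu$ and $\ell\ge n\mu$, and put $K_*:=\sqrt{n\ell/\mu}+L/\mu$. For every $T\ge1$ there is a dimension in which the following holds. For every algorithm with $T$ evaluations, there is a quadratic zero-sum game with equilibrium $\omega^*\ne0$, whose $n$ components are all $L$-Lipschitz, $\ell$-cocoercive and $\mu$-strongly monotone, such that
\[
\E\|\hat\omega-\omega^*\|^2\ge\frac1{120}\exp\Big(-\frac{34\,T}{K_*}\Big)\|\omega^*\|^2 .
\]
\end{theorem}

The proof is in \S\ref{app:lower}. Relative accuracy $\epsilon$ therefore requires at least $\frac{K_*}{34}\ln\frac1{120\epsilon}$ evaluations, and $K_*\ge n$ in this range. For components with equal constants and $\epsilon\le120^{-2}$, Corollary~\ref{cor:main} is thus optimal up to a universal factor whenever $\epsilon\le1/n$ or $K_*\ge n\ln^2n$. In the remaining range $\ell<n\mu$, the rate of SSVRE is $O(n)$.

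\section{Related Work}

Variance reduction for monotone operators goes back to \citet{pb} and \citet{davis}. After SVRE, the rate $n+\ell/\mu$ was obtained without extrapolation by \citet{sgda} and \citet{sarah}. The former work needs cocoercivity only on average and does not need monotone components. The rate $n+\sqrt nL/\mu$ of \citet{am} needs only mean-square Lipschitz continuity and allows constraints. It is optimal in that larger class for the linear-span algorithms of \citet{han}; \citet{zhou} gives the corresponding optimal bound for small residuals. \citet{nan} analyze variance reduced extragradient under error bounds. None of these rates combines $L$ and $\ell$.

For very unequal $L_i$, \citet{diak} obtains the rate $n+(\sum_i\sqrt{L_i})^2/(n\mu)$. For monotone components and without constraints, the table version also attains it. It suffices to take $\pi_i=\frac1{2n}+\sqrt{L_i}/(2\sum_j\sqrt{L_j})$ and $\ell=\frac1{n\mu}\sum_iL_i^2/(n\pi_i)^2$ in \eqref{eq:tune}.

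The closest analysis to ours is that of Point-SAGA \citep{defazio}, which was extended to saddle points by \citet{luo} and to monotone inclusions by \citet{sadiev}. The form of the potential \eqref{eq:Phi} and the balance between $1/(\eta\mu)$ and $n\eta\ell$ come from that line of work. Those methods call the resolvent of each component, and their linear rates assume that each component is strongly monotone. SSVRE uses evaluations only, works with a snapshot, and asks for strong monotonicity of the average only.

The ingredients of the update are also known. \citet{mishchenko} use the same sample in both steps in order to approximate an implicit step. \citet{hsieh} use a longer extrapolation than update. \citet{je} replace a resolvent by two forward steps in projective splitting. Restarting averaged iterates under an error bound is analyzed for deterministic primal-dual methods by \citet{applegate}. Lemma~\ref{lem:mid} can be read as an instance of the convexity of the function of \citet{fitz}.

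Our lower bound builds on chain constructions \citep{nesterov} and random rotations \citep{ws}. The term $L/\mu$ comes from the classical chain. The other term comes from a chain spread over a tree, by means of the creation operators familiar from free probability. Our passage to arbitrary algorithms is in the spirit of the reduction to Krylov methods of \citet{chewi}. \citet{peng} obtain $\sqrt n$ lower bounds under individual smoothness for nonconvex minimization.

\section{Discussion}

For ill-conditioned cocoercive games, the optimal rate of variance reduction is $n+\sqrt{n\ell/\mu}+L/\mu$. It is reached by SVRE once the two steps share a sample and the update step is halved.

Our results have three limits. They concern unconstrained problems with monotone components. The lower bound is for equal constants, and we do not claim that the averages $\bar L$ and $\hat\ell$ are optimal for every list $(L_i,\ell_i)$. Finally, the work is theoretical: whether the larger steps help in non-monotone games such as GAN training remains to be tested.

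\begin{thebibliography}{99}\small
\bibitem[Alacaoglu and Malitsky(2022)]{am} A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality methods. In \emph{COLT}, 2022.
\bibitem[Applegate et~al.(2023)]{applegate} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Mathematical Programming}, 201, 2023.
\bibitem[Beznosikov and Gasnikov(2022)]{sarah} A.~Beznosikov and A.~Gasnikov. SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities. arXiv:2210.05994, 2022.
\bibitem[Beznosikov et~al.(2023)]{sgda} A.~Beznosikov, E.~Gorbunov, H.~Berard, and N.~Loizou. Stochastic gradient descent-ascent: Unified theory and new efficient methods. In \emph{AISTATS}, 2023.
\bibitem[Carmon et~al.(2019)]{carmon} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Variance reduction for matrix games. In \emph{NeurIPS}, 2019.
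\bibitem[Chavdarova et~al.(2019)]{svre} T.~Chavdarova, G.~Gidel, F.~Fleuret, and S.~Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. In \emph{NeurIPS}, 2019.
\bibitem[Chewi et~al.(2023)]{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. In \emph{FOCS}, 2023.
\bibitem[Davis(2016)]{davis} D.~Davis. SMART: The stochastic monotone aggregated root-finding algorithm. arXiv:1601.00698, 2016.
\bibitem[Defazio(2016)]{defazio} A.~Defazio. A simple practical accelerated method for finite sums. In \emph{NIPS}, 2016.
\bibitem[Defazio et~al.(2014)]{saga} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NIPS}, 2014.
\bibitem[Diakonikolas(2024)]{diak} J.~Diakonikolas. A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv:2411.00979, 2024.
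\bibitem[Fitzpatrick(1988)]{fitz} S.~Fitzpatrick. Representing monotone operators by convex functions. In \emph{Workshop/Miniconference on Functional Analysis and Optimization}, Canberra, 1988.
\bibitem[Han et~al.(2024)]{han} Y.~Han, G.~Xie, and Z.~Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. \emph{JMLR}, 25(2), 2024.
\bibitem[Hofmann et~al.(2015)]{hofmann} T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams. Variance reduced stochastic gradient descent with neighbors. In \emph{NIPS}, 2015.
\bibitem[Hsieh et~al.(2020)]{hsieh} Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. In \emph{NeurIPS}, 2020.
\bibitem[Johnson and Zhang(2013)]{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.
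\bibitem[Johnstone and Eckstein(2018)]{je} P.~R. Johnstone and J.~Eckstein. Projective splitting with forward steps: Asynchronous and block-iterative operator splitting. arXiv:1803.07043, 2018.
\bibitem[Korpelevich(1976)]{korpelevich} G.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Matecon}, 1976.
\bibitem[Luo et~al.(2019)]{luo} L.~Luo, C.~Chen, Y.~Li, G.~Xie, and Z.~Zhang. A stochastic proximal point algorithm for saddle-point problems. arXiv:1909.06946, 2019.
\bibitem[Mescheder et~al.(2017)]{mescheder} L.~Mescheder, S.~Nowozin, and A.~Geiger. The numerics of GANs. In \emph{NIPS}, 2017.
\bibitem[Mishchenko et~al.(2020)]{mishchenko} K.~Mishchenko, D.~Kovalev, E.~Shulgin, P.~Richt\'arik, and Y.~Malitsky. Revisiting stochastic extragradient. In \emph{AISTATS}, 2020.
\bibitem[Nan et~al.(2023)]{nan} T.~Nan, Y.~Gao, and C.~Kroer. Convergence of extragradient SVRG for variational inequalities: Error bounds and increasing iterate averaging. arXiv:2306.01796, 2023.
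\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Palaniappan and Bach(2016)]{pb} B.~Palaniappan and F.~Bach. Stochastic variance reduction methods for saddle-point problems. In \emph{NIPS}, 2016.
\bibitem[Peng et~al.(2026)]{peng} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem[Sadiev et~al.(2024)]{sadiev} A.~Sadiev, L.~Condat, and P.~Richt\'arik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255, 2024.
\bibitem[Woodworth and Srebro(2016)]{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.
\bibitem[Zhou(2026)]{zhou} Q.~Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.
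\end{thebibliography}

\appendix

\section{Definitions and Lemmas}

\subsection{A midpoint inequality for monotone operators}

\begin{lemma}\label{lem:mid}
Let $f$ be monotone and $\beta$-Lipschitz with $\beta>0$ and $f(0)=0$, and let $h(y):=\ip{f(y)}y\ge0$. For all $x,y$,
\[
h(x/2)\le h(y)+\beta\|x-y\|^2,\qquad\|f(x)-2f(x/2)\|\le2\sqrt{\beta h(y)}+2\beta\|x-y\| .
\]
\end{lemma}
\begin{proof}
Let $w:=2f(y/2)-f(y)$. For any $u$ and $z:=y/2+u$, monotonicity gives
\begin{align*}
0\le h(z)\le h(z)+\ip{f(z)-f(y)}{z-y}&=\ip{2f(z)-f(y)}u+\tfrac12h(y)\\
&\le\ip wu+2\beta\|u\|^2+\tfrac12h(y).
\end{align*}
Adding this inequality for $u=(x-y)/2$ and for $u=-(x-y)/2$ proves the first claim. Taking $u=-w/(4\beta)$ gives $\|w\|^2\le4\beta h(y)$. The second claim follows because $x\mapsto2f(x/2)-f(x)$ is $2\beta$-Lipschitz.
\end{proof}

\subsection{One iteration of SSVRE}
\label{app:notation}

Suppose that Assumption~\ref{as:weak} holds and that $\eta\le1/(5L)$. Fix any $\omega^*\in\Omega^*$ and set
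\[
x:=\omega-\omega^*,\quad v_i:=\eta(\alpha_i-V_i^*),\quad g_i(x):=\eta\big(V_i(\omega^*+x)-V_i^*\big),\quad c_i:=\frac{\pi_i}{2p_i},\quad\kappa:=n\eta\ell .
\]
Write $\E_i$ for the average over $i\sim\pi$. Since $\E_iV_i^*=0$, we have $\bar v:=\E_iv_i=\eta\bar\alpha$ and $g(x):=\E_ig_i(x)=\eta F(\omega)$. Each $g_i$ is monotone and $\frac15$-Lipschitz, and it vanishes at $0$. Assumption~\ref{as:weak}(b) becomes
\begin{equation}\label{eq:coco}
\sum_ic_i\|g_i(u)\|^2\le\frac\kappa2\ip{g(u)}u\qquad\text{for all }u .
\end{equation}
The state of the algorithm is $Z:=(x,v_1,\dots,v_n)$. We give it the norm $\|Z\|^2:=\|x\|^2+\sum_ic_i\|v_i\|^2$ and the associated inner product. Then $\Phi\le\|Z\|^2$, with equality if $\omega^*$ is the projection of $\omega$.

For every $i$, whether or not it is sampled, define the following functions of $Z$:
\begin{gather*}
r_i:=g_i(x)-v_i,\qquad s_i:=r_i+\bar v,\qquad y_i:=x-s_i,\qquad e_i:=g_i(y_i)-g_i(x),\\
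h_i:=\ip{g_i(y_i)}{y_i}\ge0,\qquad D_i:=h_i+\tfrac18\|s_i\|^2+\tfrac12\|\bar v\|^2,\qquad D(Z):=\E_iD_i .
\end{gather*}
Note that $\E_is_i=g(x)$ and $\|e_i\|\le\frac15\|s_i\|$. If $i$ is sampled, the extrapolated point is $y_i$ and
\[
x^+=x-\tfrac12\big(g_i(y_i)-v_i+\bar v\big)=x-\tfrac12(s_i+e_i).
\]
Each $v_j$ becomes $g_j(x)=v_j+r_j$ with probability $p_j$ and is otherwise unchanged. We only use these marginal probabilities.

\begin{lemma}\label{lem:descent}
Conditionally on $Z$, we have $\E\|Z^+\|^2\le\|Z\|^2-D(Z)$ and $\E\|Z^+-Z\|^2\le8D(Z)$.
\end{lemma}
\begin{proof}
Since $x=y_i+s_i$, we have $\ip x{g_i(y_i)}=h_i+\ip{s_i}{g_i(x)}+\ip{s_i}{e_i}$. Hence, if $i$ is sampled,
\begin{align*}
\|x^+\|^2-\|x\|^2&=-\ip x{g_i(y_i)}+\ip x{v_i-\bar v}+\tfrac14\|s_i+e_i\|^2\\
&=-h_i-\ip{s_i}{g_i(x)}+\ip x{v_i-\bar v}+\tfrac14\|s_i-e_i\|^2 .
\end{align*}
Because $c_ip_i=\pi_i/2$, the expected change of the memory term is
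\[
\tfrac12\E_i\big[\|g_i(x)\|^2-\|v_i\|^2\big]=\E_i\big[\ip{r_i}{g_i(x)}-\tfrac12\|r_i\|^2\big].
\]
Add the two expectations, using $\E_i(v_i-\bar v)=0$ and $s_i-r_i=\bar v$:
\[
\E\|Z^+\|^2-\|Z\|^2=\E_i\big[-h_i+\tfrac14\|s_i-e_i\|^2-\tfrac12\|r_i\|^2\big]-\ip{\bar v}{g(x)} .
\]
Now $\E_i\|r_i\|^2=\E_i\|s_i\|^2-2\ip{\bar v}{g(x)}+\|\bar v\|^2$, which gives the identity
\[
\E\|Z^+\|^2-\|Z\|^2=\E_i\big[-h_i+\tfrac14\|s_i-e_i\|^2-\tfrac12\|s_i\|^2\big]-\tfrac12\|\bar v\|^2 .
\]
The first claim follows from $\frac14\|s_i\pm e_i\|^2\le\frac9{25}\|s_i\|^2\le\frac38\|s_i\|^2$. For the second, the Cauchy--Schwarz inequality gives $\|r_i\|^2=\|s_i-\bar v\|^2\le(8+2)D_i$. Therefore
\[
\E\|Z^+-Z\|^2=\E_i\big[\tfrac14\|s_i+e_i\|^2+\tfrac12\|r_i\|^2\big]\le(3+5)D(Z).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:memory}
We have $\ip{g(x/2)}{x/2}\le\frac85D(Z)$ and $\sum_ic_i\|v_i\|^2\le19\,(\kappa+1/p_{\min})\,D(Z)$.
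\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:mid} with $f=g_i$, $y=y_i$ and $\beta=\frac15$. Its first inequality gives $\ip{g_i(x/2)}{x/2}\le h_i+\frac15\|s_i\|^2\le\frac85D_i$, and averaging over $i$ proves the first claim. Its second inequality, together with $v_i=g_i(x)-s_i+\bar v$, gives
\[
\|v_i\|\le2\|g_i(x/2)\|+\sqrt{\tfrac45h_i}+\tfrac75\|s_i\|+\|\bar v\|\le2\|g_i(x/2)\|+\sqrt{19D_i}.
\]
The last step is the Cauchy--Schwarz inequality with $\frac45+8\cdot\frac{49}{25}+2<19$. Thus $\|v_i\|^2\le8\|g_i(x/2)\|^2+38D_i$. By \eqref{eq:coco} and $c_i\le\pi_i/(2p_{\min})$,
\[
\sum_ic_i\|v_i\|^2\le4\kappa\ip{g(x/2)}{x/2}+\frac{19}{p_{\min}}D(Z)\le\Big(\frac{32}5\kappa+\frac{19}{p_{\min}}\Big)D(Z).\qedhere
\]
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Condition on the state at time $t$, and use the notation of \S\ref{app:notation} with $\omega^*$ the projection of $\omega_t$. Then $\Phi_t=\|Z\|^2$. The point $\omega^*+x/2$ has the same projection, so Assumption~\ref{as:weak}(c) and Lemma~\ref{lem:memory} give
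\[
\eta\mu\|x\|^2\le4\ip{g(x/2)}{x/2}\le\tfrac{32}5D(Z),\qquad\eta^2\gamma^2\|x\|^2\le\|g(x)\|^2\le\E_i\|s_i\|^2\le8D(Z).
\]
Hence $\|x\|^2\le15D(Z)/(\eta\mu+\eta^2\gamma^2)$. Adding the bound of Lemma~\ref{lem:memory} on the memory term, we get $\Phi_t\le20K\,D(Z)$. By Lemma~\ref{lem:descent},
\[
\E[\Phi_{t+1}\mid Z]\le\E[\|Z^+\|^2\mid Z]\le\Phi_t-D(Z)\le\Big(1-\frac1{20K}\Big)\Phi_t .
\]
Taking expectations and iterating proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:restart}}
\label{app:restart}

Let $\omega^*$ be the projection of $\omega_0$, and keep it fixed during the cycle. A superscript $\av$ denotes the average over $0\le t<T$. Let $d(u):=\dist(\omega^*+u,\Omega^*)$ and $\tau:=\eta\gamma$, so that $d(u)\le\|g(u)\|/\tau$. By Lemma~\ref{lem:descent},
\begin{equation}\label{eq:sum}
\E\|Z_t\|^2\le\Phi_0\quad\text{for all }t,\qquad\sum_{t<T}\E D(Z_t)\le\Phi_0 .
\end{equation}
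Convexity of $\|x\|^2$ gives $\E\Phi_{\rm out}\le\frac1T\sum_{t<T}\E\|Z_t\|^2\le\Phi_0$. Lemma~\ref{lem:memory} and \eqref{eq:sum} give
\begin{equation}\label{eq:memout}
\E[\text{memory term of the output}]\le19\,(\kappa+1/p_{\min})\,\Phi_0/T .
\end{equation}
It remains to bound $\E\,d(x^\av)^2$.

\paragraph{The total drift is bounded.}
Let $\Delta_t:=Z_t-\E[Z_{t+1}\mid Z_t]$. In terms of the quantities at time $t$,
\[
\Delta_t=\big(\tfrac12\E_ig_i(y_i),\,-p_1r_1,\dots,-p_nr_n\big).
\]
The sum $\Sigma:=\sum_{t<T}\Delta_t$ equals $Z_0-Z_T+\sum_{t<T}(Z_{t+1}-\E[Z_{t+1}\mid Z_t])$. The last sum has orthogonal increments, so its second moment is at most $8\Phi_0$ by Lemma~\ref{lem:descent} and \eqref{eq:sum}. Hence
\begin{equation}\label{eq:drift}
(\E\|\Sigma\|^2)^{1/2}\le(2+\sqrt8)\sqrt{\Phi_0}\le5\sqrt{\Phi_0}.
\end{equation}

\paragraph{An inequality for all test points.}
Put $z:=x-\bar v$, so that $y_i=z-r_i$. For any $u$, let $U:=(u,g_1(u),\dots,g_n(u))$. At each time $t$, monotonicity and $c_ip_i=\pi_i/2$ give
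\[
0\le\E_i\ip{g_i(y_i)-g_i(u)}{y_i-u}=\E_ih_i-\ip{g(u)}{z_t-u}-2\ip{\Delta_t}U .
\]
Averaging over $t$, we obtain, on every trajectory and for all $u$ simultaneously,
\begin{equation}\label{eq:test}
\ip{g(u)}{z^\av-u}\le\frac1T\Big(\sum_{t<T}D(Z_t)+2\|\Sigma\|\,\|U\|\Big).
\end{equation}

\paragraph{Choice of the test point.}
Since $g$ is continuous and monotone, there is a unique $u$ with $u+g(u)/\tau=z^\av$. For this $u$, the left side of \eqref{eq:test} is $\tau\|z^\av-u\|^2$. Also $d(u)\le\|z^\av-u\|$, so $d(z^\av)\le2\|z^\av-u\|$. Expanding the square gives $\|z^\av\|^2\ge\|u\|^2+\frac2\tau\ip{g(u)}u$, and \eqref{eq:coco} then gives
\[
\|U\|^2\le\|u\|^2+\tfrac\kappa2\ip{g(u)}u\le\big(1+\tfrac{\kappa\tau}4\big)\|z^\av\|^2\le\big(1+\tfrac{\kappa\tau}8\big)^2\|z^\av\|^2 .
\]
Moreover $\|\bar v\|^2\le\E_i\|v_i\|^2\le2\sum_ic_i\|v_i\|^2$. Thus $\|z_t\|^2\le3\|Z_t\|^2$ and $\E\|z^\av\|^2\le3\Phi_0$. Take expectations in \eqref{eq:test}, and use \eqref{eq:sum}, \eqref{eq:drift} and the Cauchy--Schwarz inequality:
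\[
\E\,d(z^\av)^2\le\frac4{\tau T}\Big(1+10\sqrt3\,\big(1+\tfrac{\kappa\tau}8\big)\Big)\Phi_0\le\Big(\frac{75}\tau+9\kappa\Big)\frac{\Phi_0}T .
\]
Finally $\|x_t-z_t\|^2=\|\bar v_t\|^2\le2D(Z_t)$, so $\E\|x^\av-z^\av\|^2\le2\Phi_0/T$. It follows that
\[
\E\,d(x^\av)^2\le\Big(\frac{150}\tau+18\kappa+4\Big)\frac{\Phi_0}T .
\]
Adding \eqref{eq:memout} gives $\E\Phi_{\rm out}\le150K'\Phi_0/T$. The last statement of the theorem follows from \eqref{eq:tune}.\qed

\subsection{Proof of Corollaries~\ref{cor:main} and~\ref{cor:free}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
With $\eta=\eta(\mu)$, Proposition~\ref{prop:sampling} and \eqref{eq:tune} give $K\le\KK(\mu)=O(\mathcal C)$, with $\bar\ell$ in place of $\hat\ell$ for the snapshot version. The first bound follows from Theorem~\ref{thm:main}, since the factor in \eqref{eq:init} is at most $1+n/50$.

The warm-up removes this factor, and is only needed for $n\ge2$. Let $J:=\lceil\frac12\log_2n\rceil$. For $j=0,\dots,J-1$, run one cycle with step-size and length
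\[
\eta_j:=2^{j-J}\eta,\qquad T_j:=\big\lceil57\big(2^{(j-J)/2}n\eta\ell+J/p_{\min}\big)\big\rceil .
\]
By \eqref{eq:init}, the initial potential for the step-size $\eta_0$ is at most $\frac{51}{50}\|\omega_0-\omega^*\|^2$. A cycle does not increase the expected potential, and doubling the step-size adds three times the memory term to it. By \eqref{eq:memout}, cycle $j$ and the doubling that follows it multiply the expected potential by at most
\[
1+57\,(n\eta_j\ell+1/p_{\min})/T_j\le1+2^{(j-J)/2}+1/J .
\]
The product of these factors is at most $e^{2+\sqrt2}$. So the warm-up ends with $\E\Phi\le32\|\omega_0-\omega^*\|^2$ for the step-size $\eta$. It takes $O(n\eta\ell+J^2/p_{\min})=O(\mathcal C+n\ln^2n)$ iterations. Applying Theorem~\ref{thm:main} from this state gives the second bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The function $\KK$ decreases continuously from $\infty$ to $1/p_{\min}$, so $\nu_j$ is well defined. Let $j_0$ be the first index with $K_{j_0}\ge\KK(\gamma)$. Then $K_{j_0}\le2\KK(\gamma)$. For $j\ge j_0$ we have $\nu_j\le\gamma$, so $K'\le K_j$ by \eqref{eq:tune}, and each cycle of trial $j$ at least halves $\E\Phi$. Since $F$ is $L$-Lipschitz, the output of this trial satisfies
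\[
\E\|F(\omega)\|^2\le L^2\cdot\frac\epsilon{K_j^3}\Big(1+\frac n{50}\Big)\frac{\|F(\omega_0)\|^2}{\gamma^2}\le\frac\epsilon{25}\|F(\omega_0)\|^2,
\]
where we used $L/\gamma\le K_j/5$ and $1+n/50\le2n\le K_j$. By Markov's inequality, each trial $j\ge j_0$ fails with probability at most $1/25$, independently of the earlier trials. Trial $j$, including its test, has expected cost $O(K_j\ln(K_j/\epsilon))$. Summing these costs with weights $\min\{1,25^{j_0-j}\}$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first reduce the theorem to a statement about the supports of vectors. Below, $\sigma$ denotes a finite sequence of indices in $\{1,\dots,n\}$, and $\sigma i$ is $\sigma$ followed by $i$.

\begin{lemma}\label{lem:lift}
Let $\mathcal W$ be a finite set with $o\in\mathcal W$, and let $(\ee_w)$ be the standard basis of $\R^{\mathcal W}$. Let $M_1,\dots,M_n$ be $L$-Lipschitz, $\ell$-cocoercive and $\mu$-strongly monotone matrices on $\R^{\mathcal W}$, with average $M$, and let $u^*:=M^{-1}\ee_o$. Suppose that there are sets $\cR(\sigma)\subset\mathcal W$ such that:
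\begin{enumerate}
\item[(i)] $o\in\cR(\sigma)\subset\cR(\sigma i)$, and both $M_i$ and $M_i^\top$ map vectors supported in $\cR(\sigma)$ to vectors supported in $\cR(\sigma i)$;
\item[(ii)] $\sum_{w\notin\cR(\sigma)}(u^*_w)^2\ge\delta\|u^*\|^2$ for every $\sigma$ of length $T$.
\end{enumerate}
Then, in a dimension that depends only on $|\mathcal W|$ and $T$, every algorithm with $T$ evaluations has $\E\|\hat\omega-\omega^*\|^2\ge\frac\delta2\|\omega^*\|^2$ on some quadratic zero-sum game with $\omega^*\ne0$ whose components have the same three constants.
\end{lemma}

\begin{proof}
\emph{The game.} Let $N:=|\mathcal W|$ and $m:=2N(2T+1)$. Both $\theta$ and $\varphi$ range over $\R^{\mathcal W}\otimes\R^m$, whose elements we view as $N\times m$ matrices. Fix a unit vector $a\in\R^m$. For an orthogonal map $Q$ of this space, put
\[
B_i:=Q^\top(M_i\otimes I)Q,\qquad b:=Q^\top(\ee_o\otimes a),\qquad\LL_i(\theta,\varphi):=\ip\zeta{B_i\xi-b},
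\]
where $\xi:=(\theta+\varphi)/\sqrt2$ and $\zeta:=(\theta-\varphi)/\sqrt2$. In the orthonormal coordinates $(\xi,\zeta)$, the operator $(\nabla_\theta\LL_i,-\nabla_\varphi\LL_i)$ is $(B_i\xi-b,\,B_i^\top\zeta)$. A matrix $B$ is $\ell$-cocoercive if and only if $\|B-\frac\ell2I\|\le\frac\ell2$, so all three constants are preserved by transposition. The components therefore have the required constants. The equilibrium has $\zeta^*=0$ and $Q\xi^*=u^*\otimes a$, so $\|\omega^*\|=\|u^*\|>0$.

\emph{Revealing $Q$ gradually.} Fix the algorithm's seed and draw $Q$ from the Haar measure. The run can be simulated by \emph{forward} queries $v\mapsto Qv$ and \emph{backward} queries $v\mapsto Q^\top v$. One backward query gives $b$. An evaluation of component $i$ at $(\xi,\zeta)$ takes forward queries at $\xi$ and $\zeta$, and then backward queries at $(M_i\otimes I)Q\xi$ and $(M_i^\top\otimes I)Q\zeta$. We add one forward query at the coordinate $\hat\xi$ of the output, for a total of $2T+1$ forward queries.

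At any moment, the answers determine $Q$ on a subspace $X$, with image $W:=QX$. By invariance of the Haar measure and induction on the queries, the restriction $Q:X^\perp\to W^\perp$ is a uniformly random isometry conditionally on the answers. In a forward query, the component of the query in $X^\perp$, if nonzero, is therefore sent to a uniformly random direction of $W^\perp$. We may generate this direction by projecting a fresh standard Gaussian matrix on $W^\perp$. Use independent matrices $\Gamma_1,\dots,\Gamma_{2T+1}$ for this purpose, one per forward query, and separate randomness for the backward queries. After the $k$-th forward query, the new space $W$ is contained in the old one plus $\R\Gamma_k$. A backward query adds only the queried vector to $W$.

\emph{What the algorithm can reach.} Let $Y\subset\R^m$ be the span of all the rows of all the $\Gamma_k$. We claim that after evaluations with index sequence $\sigma$, and after any forward queries that follow them,
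\[
W\subset E(\sigma):=\R^{\cR(\sigma)}\otimes a+\R^{\mathcal W}\otimes Y .
\]
Indeed, $E(\sigma)$ contains $\ee_o\otimes a$ and every $\Gamma_k$. By (i), $E(\sigma)\subset E(\sigma i)$, and both $M_i\otimes I$ and $M_i^\top\otimes I$ map $E(\sigma)$ into $E(\sigma i)$. The claim follows by induction.

In particular $Q\hat\xi\in E(\sigma)$, where $\sigma$ is the sequence of the $T$ queried indices. The rows of $Q\hat\xi$ outside $\cR(\sigma)$ thus lie in $Y$. Whatever $\sigma$ is, (ii) gives
\[
\|\hat\omega-\omega^*\|^2\ge\|Q\hat\xi-u^*\otimes a\|^2\ge\delta\|u^*\|^2\dist(a,Y)^2 .
\]
The space $Y$ is a uniformly random subspace of dimension $m/2$, so $\E\dist(a,Y)^2=\frac12$. Averaging over the seed and then fixing a suitable $Q$ proves the lemma.
\end{proof}

\paragraph{The term $L/\mu$.}
Let $\mathcal W=\{0,\dots,H\}$ and $o=0$. Define the shift $S\ee_k=\ee_{k+1}$ for $k<H$, with $S\ee_H=0$. For all $i$, take
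\[
M_i=\tfrac{L+\mu}2I-\tfrac{L-\mu}2S .
\]
This matrix is $\mu$-strongly monotone and satisfies $\|M_i-\frac L2I\|\le\frac L2$. So it is $L$-cocoercive, and hence $L$-Lipschitz and $\ell$-cocoercive. Condition (i) holds with $\cR(\sigma)=\{k\in\mathcal W:k\le|\sigma|\}$.

The vector $u^*$ is proportional to $\sum_k\rho^k\ee_k$, where $\rho=\frac{L-\mu}{L+\mu}\ge e^{-4\mu/L}$ because $L\ge2\mu$. As $H\to\infty$, the fraction of $\|u^*\|^2$ on the coordinates $k>T$ tends to $\rho^{2(T+1)}\ge e^{-4}e^{-8T\mu/L}$. For large $H$, condition (ii) therefore holds with
\begin{equation}\label{eq:d1}
\delta=\tfrac1{60}\exp(-8T\mu/L).
\end{equation}

\paragraph{The term $\sqrt{n\ell/\mu}$.}
Let $\mathcal W$ be the set of words of length at most $H$ in the letters $1,\dots,n$, and let $o$ be the empty word. Define $S_i\ee_w=\ee_{wi}$ if $|w|<H$, and $S_i\ee_w=0$ otherwise. Take
\[
M_i=\mu I+\sqrt{\mu\ell/8}\,(S_i^\top-S_i).
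\]
The matrix $S_i^\top-S_i$ is skew-symmetric with norm at most $2$. Thus $\ip{M_iu}u=\mu\|u\|^2$ and $\|M_iu\|^2\le(\mu^2+\mu\ell/2)\|u\|^2\le\mu\ell\|u\|^2$. Since $\mu\ell\le L^2$, the matrix $M_i$ has the three required constants. The maps $S_i$ and $S_i^\top$ append or delete a final letter $i$. So (i) holds when $\cR(\sigma)$ is the set of words in $\mathcal W$ that are subsequences of $\sigma$.

To find $u^*$, consider the orthonormal vectors $f_k:=n^{-k/2}\sum_{|w|=k}\ee_w$ for $0\le k\le H$, and set $f_{-1}=f_{H+1}=0$. With $\beta:=\sqrt{\mu\ell/(8n)}$,
\[
Mf_k=\mu f_k+\beta(f_{k-1}-f_{k+1}).
\]
Let $\rho\in(0,1)$ solve $\rho^{-1}-\rho=\mu/\beta$. Since $\sinh s\ge s$ for $s\ge0$, we have $\rho^2\ge e^{-\mu/\beta}$. The vector $\tilde u:=\sum_{k=0}^H\rho^kf_k$ satisfies
\[
M\tilde u=(\beta/\rho)\,\ee_o-\beta\rho^{H+1}f_H .
\]
Because $\|M^{-1}\|\le1/\mu$, it follows that $\|(\beta/\rho)u^*-\tilde u\|\to0$ as $H\to\infty$.

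A sequence of length $T$ has at most $\binom Tk\le(eT/k)^k$ subsequences of length $k$. For $k\ge k_0:=\lceil6T/n\rceil$, this is at most half of the $n^k$ words of length $k$. So, for every $\sigma$ of length $T$,
\[
\sum_{w\notin\cR(\sigma)}\tilde u_w^2\ge\frac12\sum_{k=k_0}^H\rho^{2k}.
\]
As $H\to\infty$, the ratio of the right side to $\|\tilde u\|^2$ tends to $\frac12\rho^{2k_0}$. Using $\mu/\beta=\sqrt{8n\mu/\ell}\le\sqrt8$ and $6\sqrt8<17$,
\[
\tfrac12\rho^{2k_0}\ge\tfrac12\exp\Big(-\frac\mu\beta\Big(\frac{6T}n+1\Big)\Big)\ge\tfrac12e^{-\sqrt8}\exp\Big(-\frac{17T}{\sqrt{n\ell/\mu}}\Big).
\]
Since $\frac12e^{-\sqrt8}>\frac1{60}$, condition (ii) holds for large $H$ with
\begin{equation}\label{eq:d2}
\delta=\tfrac1{60}\exp\big(-17T/\sqrt{n\ell/\mu}\big).
\end{equation}

At least one of $L/\mu$ and $\sqrt{n\ell/\mu}$ is at least $K_*/2$. Applying Lemma~\ref{lem:lift} with the corresponding value, \eqref{eq:d1} or \eqref{eq:d2}, proves Theorem~\ref{thm:lower}.\qed

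\end{document}
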